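# ROOTS OF UNITY AND THE PRICE OF ISOLATING ANOMALOUS SENSORS BY LOCAL SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers a fixed network of identical sensors, each taking $k$ measurements of a common parameter $X\in\mathbb R^p$ in Gaussian noise. The prior density of $X$ is positive, continuous, and dominated by a Gaussian. A minority of known size is anomalous and measures $\varphi(X)$ instead, for a known map $\varphi$. A scalable way to isolate these sensors is to rank locally computed scores. We ask how well the best possible scores perform as $k\to\infty$.

For affine faults $\varphi$ that have a fixed point and whose unit-modulus eigenvalues are semisimple, we determine the least error probability up to logarithmic factors. It is set by the distances from the eigenvalues to the roots of unity. For almost every phase offset in the plane it is $k^{-1/4+o(1)}$, while the optimal centralized rule achieves order $1/k$. For every affine fault with a fixed point, ranking loses either at most a polylogarithmic factor or at least $k^{1/4-o(1)}$, and we determine which. For orientation-preserving homeomorphisms whose displacement is bounded away from zero, the fraction of the optimal error exponent that ranking can guarantee is exactly $1$ for $p=1$, $1/2$ for $p=2$, and $0$ for $p\ge3$.

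***Index Terms*—** Anomaly isolation, scalable decision rules, ranking, Diophantine approximation.

## 1. INTRODUCTION

### 1.1. Overview

Consider $n$ sensors that observe a random parameter $X\in\mathbb R^p$ and report to a fusion center (FC). An unknown set $S$ of sensors is anomalous. For $j\in\{1,\dots,k\}$, sensor $i$ measures

$$Y_i^j=\begin{cases}X+N_i^j,& i\notin S,\\ \varphi(X)+N_i^j,& i\in S,\end{cases}\tag{1}$$

where the noise vectors are independent and $\mathcal N(0,I_p)$. The known continuous map $\varphi$ describes the fault, e.g., a bias, a gain error, a phase offset, or misaligned axes.

Sihag and Tajer [1] propose a scalable rule for isolating $S$. Each sensor computes a marginal likelihood ratio from its own data, and the FC selects the sensors with the largest ratios. This ratio is only one choice of local score. We ask what the *best* scores can achieve.

A good score $s$ must satisfy $s(\varphi(x))>s(x)$ for most $x$, even when both arguments are perturbed by noise. However, no function increases all the way around a loop. Hence, whenever an orbit $x,\varphi(x),\varphi^2(x),\dots$ can be closed by perturbations of the size of the noise, some comparison along it fails. Although the fault is applied only once, the error of ranking depends on its iterates.

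### 1.2. Relevant Studies

The closest studies are [1] and its extension [2], which analyze specific scalable rules. Theorem 4 of [1] concerns faults that change only the distribution of the additive noise, and asserts that marginal likelihood ratios attain the optimal error exponent. We optimize over all scores and allow the effect of the fault to depend on $X$. Section 5 also shows that this assertion needs an additional hypothesis.

Outlier hypothesis testing with unknown distributions is studied in [3], and low-complexity tests are developed in [4, 5]. Those tests compare the data of different sensors, so their scores are not local. A shared-latent model in which single observations are uninformative but the ensemble is informative is constructed in [6]. Cycles are a known obstruction to representing pairwise preferences by scores [7, 8]. To our knowledge, the least error of local ranking in (1) has not been determined before.

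Several of our tools are borrowed. The relation between approximate cycles and functions that are monotone along orbits is due to Conley [9]. Approximation by periodic maps is a classical device in ergodic theory [10]. Our scores for affine faults use the rounding theorem for feedback arc sets [11, 12]. The planar result uses Brouwer's lemma [13, 14] and a perturbation argument in the manner of Franks and Barge [15, 16].

### 1.3. Contributions

Under the model of Section 2, we establish three results.

- Theorem 1 gives the error of the best ranking rule, up to logarithmic factors, for affine faults with a fixed point and semisimple unit-modulus eigenvalues.
- Theorem 2 decides, for every affine fault, whether ranking is nearly optimal.
- Theorem 3 gives the sharp worst-case loss in the error exponent, in each dimension, for orientation-preserving homeomorphisms with displacement bounded away from zero.

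All converses allow scores that are randomized, differ across sensors, and depend on $k$.

## 2. ISOLATION MODEL

Exactly $K$ sensors are anomalous, where $1\le K<n/2$. Every $K$-subset has positive prior probability, and $S$, $X$, and the noise are independent. The pdf $\nu$ of $X$ is continuous and satisfies $0<\nu(x)\le Ce^{-c|x|^2}$. The model is fixed and $k$ is large. Positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, may depend on the model but not on $k$. We define

$$\sigma\triangleq k^{-1/2},\qquad L\triangleq\log k,\qquad \rho\triangleq\sigma/L,$$

$$v(x)\triangleq\varphi(x)-x,\qquad \delta\triangleq\inf_x|v(x)|.$$

A *ranking rule* assigns to each sensor a measurable real score of its own measurements and selects the $K$ highest. Ties are broken by a fixed or random priority order. Rule (29) of [1] has this form when the number of anomalous sensors is known.

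Let $\mathsf R_k$ be the infimum, over ranking rules, of the probability of isolating a wrong set. Let $\mathsf P_k\le\mathsf R_k$ be the infimum over all rules. The corresponding exponents are

$$\mathsf E_{\rm rank}\triangleq\liminf_{k\to\infty}\frac{-\log\mathsf R_k}{k},\qquad \mathsf E_{\rm opt}\triangleq\liminf_{k\to\infty}\frac{-\log\mathsf P_k}{k}.$$

The sample mean $Z_i$ of sensor $i$ is $X+\sigma N_i$ or $\varphi(X)+\sigma N_i$, with $N_i$ standard Gaussian. The residuals $Y_i^j-Z_i$ and any random seeds are independent of $(S,X,Z_1,\dots,Z_n)$, so they can be fixed without increasing the error. We may therefore assume that a ranking rule is deterministic and uses only the sample means. It then induces a strict total order $\prec$ on the pairs $(i,z)$.

For independent standard Gaussian vectors $N,N'$, define

$$e_{ij}(x,y)\triangleq\mathbb P\big((j,y+\sigma N')\prec(i,x+\sigma N)\big).$$

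The rule errs whenever an anomalous sensor is ranked below a normal one. Hence, for $i\ne j$,

$$\mathbb P(\text{error})\ge c\int e_{ij}(x,\varphi(x))\,\nu(x)\,dx.\tag{2}$$

For an affine fault $\varphi(x)=Ax+b$, we set $r\triangleq\operatorname{rank}(A-I)$. If $\varphi$ has a fixed point, we move that point to the origin, so that $\varphi(x)=Ax$. This preserves the assumptions on $\nu$.

## 3. OPTIMAL DECISION RULES

We first establish the centralized benchmarks. Let $Q$ denote the Gaussian tail function. In testing between two Gaussian laws with covariance $\sigma^2I$ and means at distance $D$, the two error probabilities sum to at least $2Q(D/2\sigma)$.

**Lemma 1.**

*(a) If $\delta>0$, then $0<\mathsf E_{\rm opt}\le\delta^2/4$.*

*(b) If $\varphi$ is affine and has a fixed point, then $\mathsf P_k\asymp\sigma^r$.*

*(c) Suppose that $\delta=1$ and that, for some unit vector $\xi$, every $x$ satisfies $\xi\cdot v(x)=1$ or $|v(x)|\ge2$. Then $\mathsf E_{\rm opt}=1/4$.*

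*Proof.* Reveal $X$, and consider two candidate sets that differ by one exchange. This gives

$$\mathsf P_k\ge c\,\mathbb E\,Q\big(|v(X)|/(\sqrt2\sigma)\big).$$

For an upper bound, declare normal the $n-K$ sample means of smallest diameter. Every wrong choice contains both a normal and an anomalous sensor, so

$$\mathsf P_k\le\mathbb P\big(|v(X)|\le4\sigma\max_i|N_i|\big).$$

These bounds prove (a), since $\nu$ has full support. They also prove (b), since $\mathbb P(|(A-I)X|\le t)$ is at most $Ct^r$ for all $t>0$ and at least $ct^r$ for $t\le1$.

For (c), take distinct candidate sets $S,S'$ and parameter values $x,x'$. There is a sensor in $S\setminus S'$, one in $S'\setminus S$, and one outside both. The squared distance between the two stacked mean vectors is therefore at least

$$|\varphi(x)-x'|^2+|\varphi(x')-x|^2+|x-x'|^2.$$

If $|v(x)|\ge2$, the first and third terms sum to at least $|v(x)|^2/2\ge2$. The case $|v(x')|\ge2$ is symmetric. Otherwise, the first two terms sum to at least $|v(x)+v(x')|^2/2\ge2$.

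Now select the candidate whose set of possible mean vectors is nearest to the data. This fails only if the stacked noise has norm at least $1/\sqrt2$, which has probability $e^{-k/4+o(k)}$. Part (a) gives the matching bound. ∎

## 4. SCALABLE DECISION RULES

### 4.1. Bounds from Cycles

The first bound shows that a fault close to a periodic map forces errors.

**Lemma 2.** *Fix $C_0$. Let $B$ be a real linear map with $B^m=I$, where $m\le k$. Let $\Omega$ be a measurable subset of $\{|x|\le C_0\}$ with $B\Omega=\Omega$. If $|\varphi(x)-Bx|\le C_0\rho$ on $\Omega$, then*

$$\mathsf R_k\ge c\operatorname{vol}(\Omega)/m,$$

*where $c$ depends only on $C_0$ and the model.*

*Proof.* Fix a ranking rule and $x\in\Omega$. For $t\in\mathbb Z/2m\mathbb Z$, draw independent observations with laws $\mathcal N(B^tx,\sigma^2I)$. Attribute the $t$-th observation to sensor $i_t\in\{1,2\}$ according to the parity of $t$. These labeled observations cannot increase all the way around the cycle, so

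$$\sum_t e_{i_ti_{t+1}}(B^tx,B^{t+1}x)\ge1.$$

If $|y-y'|\le C_0\sigma/L$, the density ratio of $\mathcal N(y',\sigma^2I)$ to $\mathcal N(y,\sigma^2I)$ is at least $c_0\triangleq e^{-C_0-C_0^2/2}$ within distance $\sigma L$ of $y$. Thus, for every $u$,

$$e_{ij}(u,y')\ge c_0\big(e_{ij}(u,y)-\mathbb P(|N|>L)\big).$$

Since $2k\,\mathbb P(|N|>L)\le1/2$ for large $k$, we obtain

$$\sum_t e_{i_ti_{t+1}}\big(B^tx,\varphi(B^tx)\big)\ge c_0/2.$$

Integrate over $x\in\Omega$. The map $B$ preserves both $\Omega$ and volume, and $\nu\ge c$ on $\Omega$. By (2), each of the $2m$ integrals is at most $C\,\mathbb P(\text{error})$. ∎

For the opposite direction, let $\varphi(x)=Ax$ and $\eta\triangleq4(1+\|A\|)\sigma L$. A *pseudo-cycle of length $m$* is an $m$-periodic sequence $(u_t)$ such that

$$|u_{t+1}-Au_t|\le\eta\quad\text{and}\quad|u_t|\le3L\qquad\text{for all }t.$$

We use the following consequence of [11, 12]. Consider a digraph on $M$ vertices with nonnegative edge weights $\mu$ and nonnegative edge lengths $\ell$, in which every directed cycle has total length at least $1$. Then some set of edges that meets every directed cycle has weight at most $C\log^2(M+1)\sum\mu\ell$, where $C$ is absolute. Loops cause no difficulty, as they can be removed first.

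**Lemma 3.** *Let $\varphi(x)=Ax$. Let $w\ge0$ be measurable and satisfy $w(x)\ge1/m$ whenever $x$ lies on a pseudo-cycle of length $m$. Then*

$$\mathsf R_k\le CL^2\,\mathbb E\,w(X)+Ce^{-cL^2}.$$

*Proof.* Let $[z]$ be a nearest point of the grid $\sigma\mathbb Z^p$ to $z$. Set $U=[X+\sigma N]$ and $U'=[AX+\sigma N']$. Let $G$ be the event that $|X|$, $|N|$, and $|N'|$ are all at most $L$. Then $\mathbb P(G^c)\le Ce^{-cL^2}$. On $G$, both $|U-X|$ and $|U'-AX|$ are at most $2\sigma L$.

Form a digraph whose edges are the pairs $(u,u')$ of positive weight

$$\mu(u,u')\triangleq\mathbb P(G,\ U=u,\ U'=u').$$

It has $k^{O(1)}$ vertices, and each edge satisfies $|u|\le3L$ and $|u'-Au|\le\eta/2$. Let $m(u)\le\infty$ be the least number of edges in a directed cycle through $u$, and set $\ell(u,u')=1/m(u)$. Every directed cycle then has total length at least $1$.

On $G$, replacing $U$ by $X$ in a shortest cycle through $U$ produces a pseudo-cycle of the same length. Hence $\sum\mu\ell\le\mathbb E\,w(X)$. We can therefore make the digraph acyclic by deleting edges of total weight at most $CL^2\,\mathbb E\,w(X)$.

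Choose $s$ to be strictly increasing along the remaining edges, and extend it arbitrarily to the grid. Let each sensor report $s([Z_i])$. A union bound over the $K(n-K)$ anomalous–normal pairs completes the proof. ∎

### 4.2. Error Rate under Affine Faults

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $A$, with multiplicity. Let $d_m(\lambda)$ be the distance from $\lambda$ to the nearest $m$-th root of unity. With the convention $\sigma/0=\infty$, define

$$\Psi_k\triangleq\max_{m\ge1}\ \frac1m\prod_{j=1}^p\min\Big\{1,\frac{\sigma}{d_m(\lambda_j)}\Big\}.\tag{3}$$

**Theorem 1.** *Suppose that $\varphi(x)=Ax+b$ has a fixed point and that every eigenvalue of $A$ on the unit circle is semisimple. Then, for large $k$,*

$$c\,(\log k)^{-p}\,\Psi_k\le\mathsf R_k\le C\,(\log k)^{2p+2}\,\Psi_k.$$

The condition on $A$ holds for every diagonalizable matrix. Under these hypotheses, the term $m=1$ in (3) has order $\sigma^r$, which is the centralized error. The remaining terms are the price of ranking.

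*Proof.* Write $\mathbb R^p=\mathcal H\oplus\mathcal U$, where $\mathcal H$ and $\mathcal U$ are the real invariant subspaces associated with the eigenvalues off and on the unit circle, respectively. Let $h=\dim\mathcal H$, and list the eigenvalues off the circle first. For $j\le h$, we have $d_m(\lambda_j)\asymp1$ uniformly in $m$.

Let $z_1,\dots,z_h$ be real coordinates of the $\mathcal H$-component. For $j>h$, choose coordinates of the $\mathcal U$-component that satisfy $z_j(Ax)=\lambda_jz_j(x)$. We take them real for real eigenvalues, and in conjugate pairs otherwise.

*Lower bound.* Let $m$ attain the maximum in (3). Its term is at most $C\sigma^h/m$, while the term with index $\lceil\pi/\sigma\rceil$ is at least $c\sigma^{h+1}$. Hence $2m\le C/\sigma\le k$.

Let $B$ be the identity on $\mathcal H$. For $j>h$, let $B$ multiply $z_j$ by a $2m$-th root of unity $\omega_j$ nearest to $\lambda_j$, with conjugate choices for conjugate coordinates. In particular, $\omega_j=\lambda_j$ when $\lambda_j=\pm1$. Then $B$ is real, $B^{2m}=I$, and $|\lambda_j-\omega_j|\le d_m(\lambda_j)$. The bounded set

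$$\Omega=\big\{x:\ |z_j(x)|\le\min\{1,\rho/d_m(\lambda_j)\}\ \text{for all }j\big\}$$

is $B$-invariant, and $|Ax-Bx|\le C\rho$ on it. Its volume is at least $cL^{-p}m\Psi_k$. Lemma 2 gives the lower bound.

*Upper bound.* Let $(u_t)$ be a pseudo-cycle of length $m$, with jumps $g_t=u_{t+1}-Au_t$. Projected onto the stable subspace, periodicity gives $u_0=\sum_{t\ge0}A^tg_{-t-1}$. Projected onto the unstable subspace, it gives $u_0=-\sum_{t\ge0}A^{-t-1}g_t$. Both series converge geometrically. Therefore, for any matrix $A$, the $\mathcal H$-component satisfies

$$|(u_0)_{\mathcal H}|\le C\eta.\tag{4}$$

For $j>h$, going once around the cycle gives $|\lambda_j^m-1|\,|z_j(u_0)|\le Cm\eta$. Write $\lambda_j=\omega e^{\mathrm i\theta}$ with $\omega^m=1$ and $|\theta|\le\pi/m$. Then

$$|\lambda_j^m-1|=2|\sin(m\theta/2)|\ge\tfrac2\pi\,m\,d_m(\lambda_j).$$

Together with (4), this shows that $|z_j(u_0)|\,d_m(\lambda_j)\le C\eta$ for every $j$. Define

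$$W(x)\triangleq\prod_{j=1}^p\big(\sigma+\min\{1,|z_j(x)|\}\big).$$

Since the distances $d_m(\lambda_j)$ are bounded above,

$$W(u_0)\le CL^p\prod_j\min\{1,\sigma/d_m(\lambda_j)\}\le CL^p\,m\,\Psi_k.$$

Thus $w=CL^p\Psi_k/W$ is admissible in Lemma 3.

In the chosen coordinates, $\nu$ is dominated by a multiple of a product of Gaussian densities. Each real coordinate and each conjugate pair contributes a factor $O(\log(1/\sigma))$ to the integral of $1/W$. Hence $\mathbb E[1/W(X)]\le CL^p$. The remainder in Lemma 3 is negligible because $\Psi_k\ge c\sigma^p$. ∎

### 4.3. When Ranking Is Nearly Optimal

The next theorem places no restriction on $A$. As above, $\mathcal U$ is the real invariant subspace spanned by the generalized eigenspaces of the unit-modulus eigenvalues.

**Theorem 2.** *Let $\varphi(x)=Ax+b$. If $\varphi$ has no fixed point, then $\mathsf E_{\rm rank}=\mathsf E_{\rm opt}=\delta^2/4>0$. If it has a fixed point, the following hold for large $k$.*

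*(a) If $(A-I)|_{\mathcal U}$ is nilpotent of rank at most one, then $\mathsf R_k\le C(\log k)^{p+3}\,\mathsf P_k$.*

*(b) Otherwise, $\mathsf R_k\ge c\,k^{1/4}(\log k)^{-p}\,\mathsf P_k$. The power $1/4$ cannot be increased in general.*

*Proof.* Suppose that there is no fixed point. The component of $b$ orthogonal to the range of $A-I$ is $\delta\xi$, with $\delta>0$ and $|\xi|=1$. Then $\xi\cdot v(x)=\delta$ for all $x$, so the score $\xi\cdot Z_i$ has error at most $n^2Q(\delta/(\sqrt2\sigma))$. Lemma 1(a) completes this case.

From now on, $\varphi(x)=Ax$ and $\mathsf P_k\asymp\sigma^r$.

*Part (a).* If the rank is zero, then $r=h$. By (4), Lemma 3 applies with $w=\mathbf 1\{|x_{\mathcal H}|\le C\eta\}$, and $\mathbb E\,w(X)\le C\eta^r$.

If the rank is one, then $r=h+1$. There are nonzero real functionals $a,y$, vanishing on $\mathcal H$, such that $y(Ax)=y(x)$ and $a(Ax)=a(x)+y(x)$. Along a pseudo-cycle, for every integer $T\ge1$,

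$$a(u_T)-a(u_0)=T\,y(u_0)+O(T^2\eta).\tag{5}$$

Taking $T=m$ gives $|y(u_0)|\le Cm\eta$. Hence

$$w(x)=\mathbf 1\{|x_{\mathcal H}|\le C\eta\}\,\min\{1,C\eta/|y(x)|\}$$

is admissible, and $\mathbb E\,w(X)\le C\eta^rL$. In both cases, Lemma 3 proves (a).

*Part (b).* By the real Jordan form, $A$ has an invariant subspace $V$ on which it is one of the following:

1. multiplication by $-1$ on a line;
2. a map similar to a planar rotation with nonreal eigenvalues;
3. two Jordan blocks of size two with eigenvalue $1$;
4. one Jordan block of size three with eigenvalue $1$.

The rank $r_V$ of $(A-I)|_V$ is $1$ in case 1 and $2$ otherwise. In each case we construct a linear map $B_V$ with $B_V^m=I$ and $m\le k$, and a uniformly bounded $B_V$-invariant set $\Omega_V\subset V$, such that

$$|Ax-B_Vx|\le C\rho\ \text{ on }\Omega_V,\qquad \operatorname{vol}(\Omega_V)/m\ge c\rho^{\,r_V-1/2}.\tag{6}$$

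In case 1, take $B_V=-1$, $m=2$, and $\Omega_V=[-1,1]$. In case 2, use coordinates in which $A$ is a rotation. Take $m=\lceil1/\rho\rceil$, the nearest rotation by a multiple of $2\pi/m$, and the unit disc. Then $\operatorname{vol}(\Omega_V)/m\asymp\rho$.

For a Jordan block of size $q\in\{2,3\}$, let $m=\lceil\rho^{-1/q}\rceil$ and $\theta=2\pi/m$. Consider the sequences

$$f(t)=\beta_0+\beta_1\cos\theta t+\beta_2\sin\theta t,$$

with $\beta_0=0$ when $q=2$. Identify $f$ with the point $(f(0),\Delta f(0),\dots,\Delta^{q-1}f(0))$, where $\Delta$ is the forward difference. The absolute Jacobian of this identification is $\sin\theta$ for $q=2$, and $2(1-\cos\theta)\sin\theta$ for $q=3$.

The shift $f(t)\mapsto f(t+1)$ has order $m$ and preserves the set $\{|\beta_0|\le1,\ \beta_1^2+\beta_2^2\le1\}$. It differs from the Jordan block only by the addition of $\Delta^qf(0)$ to the last coordinate. On this set, $|\Delta^qf(0)|\le\theta^q\le C\rho$. Using this shift and this set on each block gives $\operatorname{vol}(\Omega_V)/m\asymp\theta^3\asymp\rho^{3/2}$ in case 3, and $\operatorname{vol}(\Omega_V)/m\asymp\theta^4\asymp\rho^{4/3}$ in case 4. This proves (6).

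Choose a complement $V'$ of $V$ such that $\ker(A-I)$ is the sum of its intersections with $V$ and $V'$. Then $(A-I)|_{V'}$ has rank $r-r_V$. Apply Lemma 2 with $B=B_V\oplus I$ and

$$\Omega=\Omega_V+\{x\in V':\ |x|\le1,\ |(A-I)x|\le\rho\}.$$

It gives $\mathsf R_k\ge c\rho^{\,r-1/2}\ge c\,k^{1/4}L^{-p}\sigma^r$.

*Sharpness.* Let $A(a,y)=(a+y,y)$ with $a,y\in\mathbb R^2$, so that $\mathsf P_k\asymp\sigma^2$. As before, $|y(u_0)|\le Cm\eta$. Since $|u_t|\le3L$, taking $T=\lceil\sigma^{-1/2}\rceil$ in (5) also gives $|y(u_0)|\le CL\sqrt\sigma$. Lemma 3 with $w=C\eta|y|^{-1}\mathbf 1\{|y|\le CL\sqrt\sigma\}$ yields $\mathsf R_k\le CL^4\sigma^{3/2}\le CL^4k^{1/4}\,\mathsf P_k$. ∎

### 4.4. Nonlinear Faults

By Theorem 2, ranking attains the optimal exponent for every affine fault with $\delta>0$. For nonlinear faults, the answer depends on the dimension.

**Theorem 3.** *Let $\varphi$ range over the orientation-preserving homeomorphisms of $\mathbb R^p$ with $\delta>0$. Then*

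$$\inf_\varphi\frac{\mathsf E_{\rm rank}}{\mathsf E_{\rm opt}}=\begin{cases}1,&p=1,\\ 1/2,&p=2,\\ 0,&p\ge3.\end{cases}$$

*For $p=2$, every such $\varphi$ admits a score, independent of $k$ and of the prior, with error at most $ne^{-k\delta^2/8}$. For $p\ge3$, there is such a $\varphi$ for which $\mathsf R_k$ stays bounded away from zero.*

*Proof.* For $p=1$, the displacement $v$ has constant sign. One of the scores $\pm Z_i$ therefore has exponent at least $\delta^2/4$, which is optimal by Lemma 1(a).

*Achievability for $p=2$.* Brouwer's lemma states that an orientation-preserving homeomorphism of the plane with a periodic point has a fixed point [13, 14]. We first deduce, in the manner of [15, 16], that no periodic sequence satisfies $|\varphi(x_t)-x_{t+1}|<\delta$ for all $t$.

Suppose that one does, and take one of least period. Within one period, the segments $I_t=[\varphi(x_t),x_{t+1}]$ are pairwise disjoint. Indeed, if $I_t$ meets $I_{t'}$, the triangle inequality gives

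$$|\varphi(x_t)-x_{t'+1}|+|\varphi(x_{t'})-x_{t+1}|<2\delta.$$

One of these two jumps is then shorter than $\delta$ and closes a shorter cycle.

Enclose the segments in the interiors of disjoint closed rectangles of diameter less than $\delta$. Choose a homeomorphism $g$ that preserves each rectangle, is the identity outside them, and sends $\varphi(x_t)$ to $x_{t+1}$. Then $g\circ\varphi$ preserves orientation and has a periodic point, so it has a fixed point $x$. This gives $|v(x)|=|\varphi(x)-g(\varphi(x))|<\delta$, a contradiction.

Now enumerate $\mathbb Q^2=\{q_1,q_2,\dots\}$, and draw an arrow $q\to q'$ when $|\varphi(q)-q'|<\delta$. We have shown that this digraph is acyclic. Let $O_l$ be the union of the open discs of radius $\delta/2$ centered at $\varphi(q)$, over all $q$ reachable from $q_l$ in zero or more steps. Define

$$s\triangleq\sum_l2^{-l}\,\mathbf 1_{O_l}.$$

Suppose that $|u-x|<\delta/2$ and $|u'-\varphi(x)|<\delta/2$. By continuity, we may assume that $x=q_l$ for some $l$, so $u'\in O_l$. If $u\in O_j$, then $q_l$ is reachable from $q_j$ in at least one step. Hence $j\ne l$ and $u'\in O_j$. It follows that $s(u')\ge s(u)+2^{-l}$.

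Ranking by $s(Z_i)$ is therefore correct whenever $\sigma|N_i|<\delta/2$ for all $i$. In the plane, this fails with probability at most $ne^{-k\delta^2/8}$. By Lemma 1(a), $\mathsf E_{\rm rank}\ge\mathsf E_{\rm opt}/2$.

*Sharpness for $p=2$.* Fix $\varepsilon\in(0,1)$ and let $\varphi(a,y)=(f(a),\,y+\psi(a))$, where

$$f(a)=\begin{cases}a+1,&a\le\varepsilon,\\ a+2\varepsilon,&a\ge1,\end{cases}\qquad \psi(a)=\begin{cases}-2,&a\le0,\\ 2,&a\ge\varepsilon,\end{cases}$$

with linear interpolation in between. Since $f$ is an increasing homeomorphism, $\varphi$ is an orientation-preserving homeomorphism. Every displacement has first coordinate $1$ or norm at least $2$, and $\delta=1$ is attained at $a=\varepsilon/2$. Lemma 1(c) gives $\mathsf E_{\rm opt}=1/4$.

The map sends $(0,0)\mapsto(1,-2)\mapsto(1+2\varepsilon,0)$. For $x$ near $(0,0)$ and $x'$ near $(1,-2)$, the mean vectors $(x,\varphi(x))$ and $(\varphi(x'),x')$ of $(Z_1,Z_2)$ are thus within distance $1+3\varepsilon$. They require opposite orderings of sensors 1 and 2, so

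$$e_{12}(x,\varphi(x))+e_{21}(x',\varphi(x'))\ge2Q\big((1+3\varepsilon)/2\sigma\big).$$

Integrating over the two neighborhoods and using (2) gives $\mathsf E_{\rm rank}\le(1+3\varepsilon)^2/8$. Letting $\varepsilon\to0$ shows that the infimum is $1/2$.

*The case $p\ge3$.* Write $x=(\zeta,y)\in\mathbb C\times\mathbb R^{p-2}$ and fix a unit vector $\xi\in\mathbb R^{p-2}$. Let $\chi$ be continuous, equal to $1$ on $[0,2]$, and equal to $0$ on $[3,\infty)$. The map

$$\varphi(\zeta,y)=\big(e^{2\pi\mathrm i/3}\zeta,\ y+\chi(|\zeta|)\,\xi\big)$$

is an orientation-preserving homeomorphism that satisfies the hypotheses of Lemma 1(c). Hence $\mathsf E_{\rm opt}=1/4$. On $\Omega=\{3\le|\zeta|\le4,\ |y|\le1\}$, it coincides with a rotation of order three. Lemma 2 gives $\mathsf R_k\ge c$. ∎

## 5. CASE STUDY

We evaluate (3) for a misaligned sensor. Let $A$ be a rotation of $\mathbb R^p$, $p\ge2$, with angles $2\pi\alpha_1,\dots,2\pi\alpha_\kappa$, where $\kappa=\lfloor p/2\rfloor$. For $p=2$, this is a phase offset.

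**Corollary 1.** *For almost every choice of the angles,*

$$\mathsf P_k\asymp k^{-\kappa}\qquad\text{and}\qquad \mathsf R_k=k^{-\kappa/(2\kappa+2)+o(1)}.$$

*If all $\alpha_j$ are rational, then $\mathsf R_k$ is bounded away from zero.*

*Proof.* The first claim is Lemma 1(b). The last is Lemma 2 with $B=A$ and $\Omega$ the unit ball.

Let $\|\cdot\|$ denote the distance to the nearest integer, so that $d_m(e^{\pm2\pi\mathrm i\alpha_j})\asymp\|m\alpha_j\|/m$. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies, for every $\varepsilon>0$,

$$\prod_{j=1}^\kappa\|m\alpha_j\|\ge c_\varepsilon m^{-1-\varepsilon}\quad\text{for all }m\ge1.\tag{7}$$

With constants now depending on $\varepsilon$, the $m$-th term of (3) is at most

$$Cm^{-1}\min\{1,\sigma^\kappa m^{\kappa+1+\varepsilon}\}^2\le C\sigma^{\kappa/(\kappa+1+\varepsilon)}.$$

Conversely, define $M$ by $M^{1/\kappa+1/(1+\varepsilon)}=1/\sigma$. Dirichlet's approximation theorem gives $1\le m\le M$ with $\|m\alpha_j\|\le CM^{-1/\kappa}$ for all $j$. By (7), $m\ge cM^{1/(1+\varepsilon)}$. All the distances $d_m(\lambda_j)$ are then $O(\sigma)$, so $\Psi_k\ge c/M$. Since $\varepsilon$ is arbitrary, $\Psi_k=\sigma^{\kappa/(\kappa+1)+o(1)}$, and Theorem 1 applies. ∎

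**Table 1.** Order of the isolation error in the optimal and scalable approaches

| Linear fault | Optimal rule | Best ranking rule |
|---|---|---|
| No eigenvalue of modulus one | $k^{-p/2}$ | $k^{-p/2+o(1)}$ |
| Almost every rotation of $\mathbb R^2$ or $\mathbb R^3$ | $k^{-1}$ | $k^{-1/4+o(1)}$ |
| Almost every rotation of $\mathbb R^4$ or $\mathbb R^5$ | $k^{-2}$ | $k^{-1/3+o(1)}$ |
| Nontrivial planar rotation of finite order | $k^{-1}$ | $1$ |

Finally, we compare the best scores with the marginal likelihood ratio of [1], in which $X$ is integrated out. Take all candidate sets to be equally likely. For a rotation and an isotropic prior, this ratio is constant, so it reduces to guessing. For almost every rotation, the best scores nevertheless have vanishing error.

The ratio can also fail for a pure bias. Let $p=1$, $\varphi(x)=x+1$, and $\nu(x)\propto e^{-x^2/2}\cosh 2x$. As a function of the sample mean $z$, the ratio converges locally uniformly to $\nu(z-1)/\nu(z)$, up to a common factor. In the limit, it ranks a normal sensor above an anomalous one whenever $\nu(X)^2<\nu(X-1)\nu(X+1)$. This holds near $X=0$, so the error does not vanish. In contrast, the score $z$ attains the optimal exponent $1/4$. This fault only shifts the noise distribution, so Theorem 4 of [1] needs a hypothesis beyond full support of the noise densities.

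## 6. CONCLUSION

We have analyzed the best local scores for isolating a minority of known size among identical sensors in Gaussian noise. Their performance is limited by orbits of the fault that nearly close. This leads to an arithmetic formula for the error under affine faults with a fixed point and semisimple unit-modulus eigenvalues. It also leads to a criterion for near-optimality under all affine faults, and to the sharp exponent ratios $1$, $1/2$, and $0$ under orientation-preserving homeomorphisms with displacement bounded away from zero. We have not determined the exact logarithmic factors, or the exact rate for general matrices with nontrivial Jordan blocks on the unit circle.
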